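# Optimal exponents and a single width parameter for combinatorial filter reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much computation does it take to find the smallest memory with which a robot can do its job? Zhang and Shell approach this filter reduction problem through clique covers with pairwise "zipper" constraints. They give a five-parameter algorithm whose exponent is quadratic in the number of constrained pairs. We improve that bound and, conditionally, determine how far it can be improved. We first show that pairwise constraints do not capture filter reduction, so there are two problems to solve. Let $\beta$ and $m$ be the clique number and clique cover number of the compatibility graph, and let $z$ count the constrained pairs. Up to polynomial factors, we solve each problem in time $2^{O(E\log(m+1))}$. Here $E=\beta m+\min\{z,\beta^2m\}$ for the pairwise problem, and $E=\beta m+\min\{\beta,z\}\min\{\sqrt{mz},\beta m\}$ for filter reduction. Under the Satisfiability Hypothesis, with observation alphabets unrestricted, neither $E$ can be replaced by $E^{1-\varepsilon}$, at whatever polynomial rates the three parameters grow. Both problems are also fixed-parameter tractable in a single width parameter $w<\beta m$, which can stay constant while all five earlier parameters grow. For filter reduction the dependence on $w$ is doubly exponential, and this is necessary under the same assumptions.

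## 1 Introduction

A robot with little memory has to discard most of what it senses. Knowing what may safely be discarded lowers the cost of the robot, and it tells the designer what the task really requires. Combinatorial filters make the question precise. A filter is a finite transition system that reads observations and reports outputs, and some observation sequences are known never to occur. To reduce a filter is to find the smallest one that behaves identically on the sequences that can occur.

### 1.1 Related Work

Filter reduction is NP-hard [8]. So is its older relative, the minimization of incompletely specified machines [9, 10]. Saberifar et al. [11] showed that several natural parameters do not make it fixed-parameter tractable (FPT). Zhang and Shell expressed it as constrained clique covering [15] and identified polynomial cases [16]. They also showed that the covering problem stays NP-hard on chordal graphs [16].

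The closest work, and the best parameterized bound we know, is their algorithm for the pairwise covering problem MZCC [17, Theorem 23 and Corollary 24]. Using a clique cover routine of Ullah [14], it takes time

$$(2+\ell)^{\omega}\,2^{(\beta+d)(m+d)\log(m+d)}\,n^{O(1)}. \tag{1}$$

Here $\ell$ and $\omega$ are the height and width of an order on the $z$ constrained pairs. The number $d\le z$ counts the pairs left after certain repairable ones are set aside. Since $n\le\beta m$, these parameters bound the number of states.

Unconstrained clique covering is FPT in treewidth [1, 3], and Section 5 extends that style of dynamic programming. Our reductions adapt two known devices: naming objects by equal-sized subsets of a logarithmic ground set (see [2]), and storing a formula in pairs of vertices (see [6]). Because the Exponential Time Hypothesis has recently been reported false, we rely on the weaker Satisfiability Hypothesis [12], as advocated in [7].

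### 1.2 Contributions

Two steps of [17] need correction (Section 3). Pairwise constraints can underestimate the size of the smallest filter, so we treat filter minimization (FM) and MZCC separately. Also, the repair step can break constraints. The algorithm of [17] avoids that step when nothing is set aside, in which case $d=z$. We then obtain three results.

**Smaller exponents (Theorem 21).** Both problems are solvable, up to polynomial factors, in time
$$(m+1)^{\beta(m+\sqrt{2mz})}.$$
Thus $\ell$ and $\omega$ disappear, and the exponent grows with $\sqrt z$ rather than $z^2\log z$. MZCC also has a $2^{O(\beta m+z)}$ algorithm. It has an $(m+1)^{\beta(m+d)}$ algorithm too, whichever pairs are set aside. For example, with $\beta=m=t$ and $d=z=t^2$, the exponent in (1) has order $t^4\log t$. Ours are $O(t^2)$ for MZCC and $O(t^{5/2}\log t)$ for FM.

**Optimality (Theorem 22).** Under the Satisfiability Hypothesis, and for unrestricted alphabets, the two exponents in the abstract are optimal up to an arbitrarily small power.

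**One parameter (Theorems 23 and 25).** Both problems are FPT in a width $w<\beta m$ that does not bound the number of states. As a consequence, on chordal compatibility graphs they are FPT in $z$ alone. For FM these bounds are doubly exponential, which is unavoidable under the same assumptions.

## 2 Preliminaries

**Definition 1 (filter, compatibility).** A *filter* $\mathscr F$ has a finite set $V$ of states, an initial state, a finite set $Y$ of observations, a partial transition function $\tau:V\times Y\rightharpoonup V$, and an output at each state. All states are assumed reachable. Two states are *compatible* if every sequence traceable from both, including the empty one, leads to equal outputs. The *compatibility graph* $G$ joins distinct compatible states.

The graph $G$ is computable in polynomial time [15]. For $K\subseteq V$, let $\tau(K,y)$ be the set of defined values $\tau(v,y)$ with $v\in K$. If $K$ is a clique, so is $\tau(K,y)$.

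> **Problem: Filter Minimization (FM).**
> *Input:* A filter $\mathscr F$.
> *Output:* A smallest filter that traces every sequence traced by $\mathscr F$, with the same output.

A *cover* is a family of cliques whose union is $V$. It *covers* a set if one of its members contains that set. It is *closed* if it covers $\tau(K,y)$ for every member $K$ and every $y$.

**Lemma 2 ([9]; for filters, [15, Theorem 24]).** The optimum of FM equals the minimum size of a closed cover. A closed cover with $k$ members yields, in polynomial time, a filter with at most $k$ states and the required behavior.

A cover *satisfies* a constraint $(U;W)$ if it covers $W$ or does not cover $U$.

> **Problem: Minimum Zipped Clique Cover (MZCC).**
> *Input:* A graph $G$ and a collection $\mathcal Z$ of constraints $(U;W)$, where $U$ and $W$ are edges.
> *Output:* A smallest cover satisfying $\mathcal Z$.

**Definition 3 (zipper constraints [17]).** For a filter, $\mathcal Z$ consists of all $(U;\tau(U,y))$ in which $U$ is an edge and $|\tau(U,y)|=2$. In either problem, the edges occurring in $\mathcal Z$ are the *zipper pairs*. Their number is $z$, their union is $X$, and $x=|X|\le 2z$.

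Let $n=|V|$. Let $\beta$ be the size of a largest clique and $m$ the size of a smallest unconstrained cover. Write $N[v]$ for the closed neighborhood of $v$. Let $\delta$ count the zipper pairs $\{u,v\}$ for which neither of $N[u]$ and $N[v]$ contains the other. Such pairs are never set aside in [17], so $\delta\le d\le z$.

Logarithms are binary. The notation $O^*$ hides a polynomial in the input length, which includes the alphabet. Our lower bounds use the following assumption, where the *size* of a formula is its number of variables plus clauses.

**Satisfiability Hypothesis (SH)** ([12]; see [7] for this form)**.** For no $\varepsilon>0$ can 3-SAT on formulas of size $N$ be decided deterministically in time $2^{O(N^{1-\varepsilon})}$.

## 3 Zippers on pairs and on sets

### 3.1 Valid covers

Following [15], closedness can be expressed by constraints on whole cliques. Let $\widehat{\mathcal Z}$ consist of all $(U;\tau(U,y))$ in which $U$ is a clique and $|U|=|\tau(U,y)|\ge2$.

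**Property 4.** A cover is closed if and only if it satisfies $\widehat{\mathcal Z}$. For $(U;W)\in\widehat{\mathcal Z}$, all pairs inside $U$ and inside $W$ are zipper pairs. Moreover, any two states of $U\cup W$ lie in $U'\cup W'$ for some $(U';W')\in\mathcal Z$.

*Proof.* A closed cover satisfies $\widehat{\mathcal Z}$, since $U\subseteq K$ implies $\tau(U,y)\subseteq\tau(K,y)$. Conversely, images with at most one element are always covered. For a larger image $\tau(K,y)$, choose one preimage in $K$ of each element. This gives $U\subseteq K$ with $(U;\tau(K,y))\in\widehat{\mathcal Z}$.

For the remaining claims, $y$ maps $U$ bijectively onto $W$. Hence $(U';\tau(U',y))\in\mathcal Z$ for every two-element $U'\subseteq U$. ∎

Put $\mathcal C=\mathcal Z$ for MZCC and $\mathcal C=\widehat{\mathcal Z}$ for FM. Call a cover *valid* if it satisfies $\mathcal C$, and let $k^\star$ be the minimum size of a valid cover. In both problems:

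- validity is testable in polynomial time (for FM, test closedness);
- validity depends only on the intersections of the members with $X$;
- a cover that covers no zipper pair is valid.

### 3.2 Building filters from graphs

The next construction extends that of [16, Theorem 17].

**Construction 5 (Realization).** Let $\Gamma$ be a graph with a list of *rules*, each a bijection from one clique to another. Make the vertices of $\Gamma$ into states with a common output. Add an initial state and two sinks, each with an output of its own. Then add:

- for each non-initial state, an observation leading to it from the initial state;
- for each non-edge of $\Gamma$, an observation sending its two ends to different sinks;
- for each rule, an observation acting as that rule.

No other transitions are defined.

Call a cover of $\Gamma$ *closed* if it covers the image of every member under every rule.

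**Property 6.** The compatibility graph of the realization is $\Gamma$ plus three isolated vertices. Its zipper pairs are the pairs inside domains and images of rules. Its FM optimum is three more than the minimum size of a closed cover of $\Gamma$. If all rules have two-element domains, its MZCC optimum is the same.

*Proof.* The three added states have private outputs, and each non-edge has an observation that exposes an incompatibility. Adjacent vertices share only rule observations, and these lead to adjacent vertices. So adjacent vertices are compatible, by induction on the length of a sequence. Every other observation is defined on at most one state of any clique, and so it imposes no constraint. The claims now follow from Lemma 2 and Property 4. ∎

**Example 7 (Pairs do not suffice).** Take disjoint triangles $P$ and $Q=\{q_1,q_2,q_3\}$. Add vertices $b_1,b_2,b_3$, with $b_i$ adjacent exactly to $Q\setminus\{q_i\}$. Use one rule $P\to Q$.

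The four cliques $P,N[b_1],N[b_2],N[b_3]$ cover every edge, so they satisfy $\mathcal Z$. But a cover with four members needs one for each $b_i$, and its last member must be $P$. It does not cover $Q$, so it is not closed. The realization has MZCC optimum 7 and FM optimum 8.

Thus the pairwise conversion in [17, Lemma 5] is not exact. The version in [15], with constraints on sets, is unaffected.

**Example 8 (Repair can break a constraint).** Take two triangles $auv$ and $buv$ with $a,b$ non-adjacent, a separate edge $pq$, and a separate path $s_1s_2s_3s_4$. Impose $(pq;au)$, $(pq;av)$ and $(uv;s_2s_3)$.

A cover with five members covers $pq$, does not cover $s_2s_3$, and has $a$ in just one member. The first two constraints put $u$ and $v$ in that member, violating the third. So $k^\star>5$.

Yet the four zipper pairs other than $s_2s_3$ have comparable neighborhoods. If they are declared repairable, Algorithm 2 of [17] forbids $s_2s_3$ and $uv$ in one iteration, finds five cliques, and repairs them without adding any.

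## 4 Small covers and few cliques

Our first algorithm rests on the fact that zipper constraints cannot push the optimum far above $m$.

**Lemma 9.** In both problems, $k^\star\le\min\{\beta m,\;m+\sqrt{2mz}\}$. For MZCC, also $k^\star\le m+\delta$.

*Proof.* The cover by singletons is valid, so $k^\star\le n\le\beta m$.

Partition $V$ into cliques $C_1,\dots,C_m$, and let $z_i$ count the zipper pairs inside $C_i$. Color $C_i$ with the fewest colors, say $\chi_i$, so that no zipper pair is monochromatic. Any two color classes are joined by a zipper pair, as otherwise they could be merged. Hence $\binom{\chi_i}{2}\le z_i$, and $\chi_i\le1+\sqrt{2z_i}$. The color classes cover no zipper pair, so they form a valid cover. By Cauchy–Schwarz, their number is at most $m+\sqrt{2mz}$.

For MZCC, extend each $C_i$ to a maximal clique. If $N[u]\subseteq N[v]$, every maximal clique containing $u$ contains $v$. So at most $\delta$ zipper pairs remain uncovered. Add them as members. Every zipper pair is now covered, so $\mathcal Z$ is satisfied. ∎

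The next bound follows from a theorem of Zykov [18]. We include the short proof.

**Lemma 10.** $G$ has at most $(m+1)^\beta$ cliques, counting the empty one.

*Proof.* Choose a vertex $v$ lying in the most cliques. Let $G'$ be induced by $N[v]\setminus\{v\}$, and let $n_1$ count the vertices outside $G'$. The cliques through $v$ correspond to the cliques of $G'$. Every clique of $G$ lies in $G'$ or contains one of the $n_1$ other vertices. So $G$ has at most $1+n_1$ times as many cliques as $G'$.

Repeat on $G'$. The process ends within $\beta$ steps, with $\sum_i n_i=n$. By the inequality of arithmetic and geometric means, $\prod_i(1+n_i)\le(1+n/\beta)^\beta\le(m+1)^\beta$. ∎

> **Algorithm 1.** *Input:* an instance and a set $X'$ with $X\subseteq X'\subseteq V$.
>
> For $k=1,2,\dots$, and for each tuple $(A_1,\dots,A_k)$ of possibly empty cliques with union $X'$:
> 1. Seek a partition of $V\setminus X'$ into possibly empty sets $B_1,\dots,B_k$ such that every $A_i\cup B_i$ is a clique.
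> 2. If one is found and the cover $\{A_i\cup B_i\}$ is valid, return that cover.

**Lemma 11.** Algorithm 1 returns a minimum valid cover. It takes time $O^*((m+1)^{\beta k^\star})$ with $X'=V$, and time $O^*(3^n4^{zk^\star})$ with $X'=X$.

*Proof.* Only valid covers are returned. For $k=k^\star$, consider the tuple obtained by intersecting an optimal cover with $X'$. A partition exists in step 1. Any such partition gives the same intersections with $X$ as the optimal cover, and hence a valid cover.

For step 1, compute for $i=1,\dots,k$ the subsets of $V\setminus X'$ that can equal $B_1\cup\dots\cup B_i$. This takes time $O^*(3^{n-|X'|})$. Cliques can be listed with polynomial delay. There are at most $(m+1)^\beta$ of them in $V$, and at most $2^x\le4^z$ in $X$. ∎

## 5 Cores and their width

### 5.1 The core

Our second algorithm starts with the usual domination rule for clique covering, applied only outside $X$.

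**Definition 12 (core, width).** Repeatedly delete a vertex $v\notin X$ for which some other vertex $u$ has $N[u]\subseteq N[v]$ in the current graph. Break ties by a fixed order. The graph $G_0=G[V_0]$ that remains is the *core*. Form $H$ from $G_0$ by making $U\cup W$ a clique for each $(U;W)\in\mathcal Z$. The *width* $w$ is the treewidth of $H$.

Only pairwise constraints enter this definition, so $H$ is computable in polynomial time for both problems.

**Property 13.** A minimum valid cover of $G_0$ extends in polynomial time to one of $G$. Also, $w<\beta m$ and $w\le\operatorname{tw}(G)+x$.

*Proof.* Deleting $v$ from all members preserves validity. Conversely, $v$ can be added to a member containing $u$. That member remains a clique, and no intersection with $X$ changes.

We have $w<n\le\beta m$. For the last bound, restrict a tree decomposition of $G$ to $V_0$ and add $X$ to every bag. ∎

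The width can be far smaller than these bounds. Take one $r$-clique and $r^2$ four-cycles, all disjoint. Pick an edge in each cycle, and link the picked edges by rules into $r$ chains of $r$ edges each. In the realization, all of $\beta,m,\ell,\omega,d$ grow with $r$, but $w\le3$.

### 5.2 Local prescriptions

Zhang and Shell [17] prescribe which pairs are to be covered across the whole graph at once. We make such choices one bag at a time. An *item* is a singleton in $V_0$ or a set occurring in a constraint of $\mathcal C$.

**Lemma 14.** Suppose we are given $\mathcal C$ and a tree decomposition of $H$ in which each bag contains at most $p$ items. Then a minimum valid cover of $G_0$ can be found in time $O^*(2^{O(p)})$.

*Proof.* Root the tree, and duplicate bags so that each node has at most two children. Let $I_t$ be the set of items inside the bag at node $t$. Every item is a clique of $H$, so the nodes whose bags contain it form a nonempty subtree. For $(U;W)\in\mathcal C$, the set $U\cup W$ is also a clique of $H$ (for FM, by Property 4). It therefore lies in a bag.

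A *labeling* gives each node $t$ a family $\mathbb K_t$ of cliques of $G_0$ inside its bag, and sets $R_t\subseteq S_t\subseteq I_t$. Think of $S_t$ as the items promised to be covered, and of $R_t$ as those covered so far. We require:

1. $S_t$ contains all singletons in $I_t$. If $(U;W)\in\mathcal C$, $U\in S_t$ and $W\in I_t$, then $W\in S_t$.
2. For each child $t'$, the sets $S_t$ and $S_{t'}$ agree on $I_t\cap I_{t'}$.
3. $R_t$ consists of the items covered by $\mathbb K_t$, together with those in $R_{t'}\cap I_t$ for the children $t'$.
4. For each child $t'$, we have $S_{t'}\setminus I_t\subseteq R_{t'}$. At the root, $R_t=S_t$.

Given a labeling, condition 2 defines a global set $S$ of promised items. By condition 3, every item covered by $\bigcup_t\mathbb K_t$ belongs to $S$. Conversely, take an item of $S$ and the highest node $t$ containing it. Condition 4 puts it in $R_t$, and condition 3 then shows that it is covered. So $S$ is exactly the set of covered items. By condition 1, $\bigcup_t\mathbb K_t$ is a valid cover.

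Given a valid cover, assign each member to one bag containing it. Let $S_t$ be the covered items of $I_t$. Let $R_t$ be those covered by members assigned at or below $t$. Conditions 1 and 2 are immediate. Conditions 3 and 4 hold because the nodes containing an item form a subtree.

It remains to minimize $\sum_t|\mathbb K_t|$ over labelings. A bag has at most $p$ vertices and hence at most $2^p$ cliques. A breadth-first search over subsets of $I_t$ finds, for each $J\subseteq I_t$, the fewest cliques in the bag whose covered items are exactly $J$.

Now work upward, storing the least cost for each pair $(S_t,R_t)$. An entry is computed by trying every $J$ and every choice of entries at the children. This is $2^{O(p)}$ combinations per node. ∎

### 5.3 Chordal graphs

When $X=\varnothing$, the core of a chordal graph has no edges; this is in effect Gavril's algorithm [4]. We show that its cliques remain bounded in terms of $x$ in general.

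**Lemma 15.** If $G$ is chordal, then $w<2^x+x$.

*Proof.* It suffices to show that every clique $C$ of $G_0-X$ has at most $2^x$ vertices. The chordal graph $G_0-X$ then has treewidth below $2^x$, and we add $X$ to every bag. All neighborhoods below are taken in $G_0$.

A non-complete chordal graph has two non-adjacent simplicial vertices. So we can order $V_0$, with $C$ last, in such a way that the later neighbors of each vertex form a clique. For a connected component $S$ of the graph induced by an initial segment, define
$$\Pi(S)=\{\varnothing\}\cup\{N[v]\cap S: v\in V_0\setminus(S\cup X)\}.$$
We prove by induction on the segment that the neighbors of $S$ outside $S$ form a clique, and that $|\Pi(S)|\le2^{|S\cap X|}$.

Let the next vertex $u$ join components $S_1,\dots,S_r$, with $r\ge0$, into a component $S$. The outside neighbors of each $S_j$ form a clique containing $u$. So the outside neighbors of $S$ are exactly the later neighbors of $u$, and they form a clique. It also follows that every nonempty member of $\Pi(S)$ has the form
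$$\{u\}\cup T_1\cup\dots\cup T_r,\qquad T_j\in\Pi(S_j).$$
There are $\pi=\prod_j|\Pi(S_j)|$ sets of this form.

- If $u\in X$, then $|\Pi(S)|\le\pi+1\le2\pi$.
- If $u\notin X$, then $N[u]\cap S$ has the displayed form but is not in $\Pi(S)$. Indeed, a vertex $v\notin S\cup X$ with $N[v]\cap S=N[u]\cap S$ would be a later neighbor of $u$. Then $N[u]\subseteq N[v]$, contradicting the definition of the core. Hence $|\Pi(S)|\le\pi$.

This completes the induction.

Apply the bound to the components $S$ of $G_0-C$. Distinct vertices of $C$ have distinct neighborhoods outside $C$, as otherwise one of them could be deleted. So $|C|\le\prod_S|\Pi(S)|\le2^x$. ∎

## 6 Encoding formulas in filters

Each reduction below turns a 3-CNF formula into a filter and a budget. The formula is satisfiable exactly when the FM optimum is within the budget. By Property 6, it suffices to describe a graph and its rules.

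### 6.1 Sparse formulas

Call a formula *sparse* if each clause has one to three literals on distinct variables, each variable occurs in at most three clauses, and any two clauses share at most one variable.

The standard transformation [13] makes a 3-CNF formula sparse with linear growth. First remove repeated literals and tautologies. Then replace each variable by at least three copies, using a separate copy for each occurrence, and link the copies by a cycle of implications. Two clauses *clash* if they contain opposite literals.

**Lemma 16 (No zippers).** For $1\le h\le N$, a formula of size $N$ reduces in polynomial time to a filter with $\beta=O(N/h)$, $m=O(h)$ and $z=0$.

*Proof.* Make the formula sparse. Call two variables *near* if they occur in one clause, or in two clauses that share a variable. Each variable is near $O(1)$ others. Greedy coloring, followed by splitting the color classes, gives $g=O(h)$ groups. Each group has $O(N/h)$ variables, no two of them near.

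Create pairwise non-adjacent *anchors*, one per group, and a vertex for each clause. Join a clause to the anchors of its variables. Join two clauses if they share an anchor and do not clash. There are no rules. All degrees are $O(N/h)$, which bounds $\beta$.

Fix any assignment and any group. The group's anchor and the clauses satisfied by a variable of the group form a clique. To see this, suppose two of these clauses clash on a variable $v$. Their variables from the group must coincide, since otherwise they would be near. By sparseness that common variable is $v$. But $v$ cannot satisfy both clauses.

Using the all-true and all-false assignments, we obtain a cover with at most $2g$ members. A satisfying assignment gives a cover with $g$ members.

Conversely, in a cover with $g$ members, each member has exactly one anchor. For each clause in a member, set its variable from that group so as to satisfy it. This is consistent, because clauses in one member do not clash. ∎

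**Lemma 17 (Few zipped states).** A formula of size $N$ reduces in polynomial time to a filter whose compatibility graph is a split graph, with $x$, $w$ and $\sqrt z$ all $O(\log N)$.

*Proof.* Make the formula sparse. Color its clauses with seven colors so that clauses sharing a variable have different colors. Choose $s=O(\log N)$, $s\ge 1$, so that $\binom{2s}{s}$ is at least the number of clauses. Give each color its own block of $2s$ points. Give each clause $\gamma$ a distinct $s$-subset $W_\gamma$ of the block of its color.

Take further disjoint sets $P$ and $Q$ of sizes $s$ and $2s$. Make $P\cup Q\cup\bigcup_\gamma W_\gamma$ a clique. Add pairwise non-adjacent anchors:

- one with neighborhood $P$;
- for each $q\in Q$, one with neighborhood $Q\setminus\{q\}$;
- for each variable $v$, an anchor $a_v$ whose neighborhood is the union of the $W_\gamma$ over the clauses containing $v$.

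For each clause $\gamma$, add a rule $P\to W_\gamma$. For each clashing pair $\gamma,\gamma'$, add a rule $W_\gamma\cup W_{\gamma'}\to Q$.

The central clique has at most $17s$ vertices, contains $X$, and meets every edge. This gives the parameter bounds. Note also that the clauses containing $v$ use different blocks. Hence a union of some of their sets $W_\gamma$ contains the set of no other clause.

Let the budget be the number of anchors. Given a satisfying assignment, let the member for $a_v$ consist of $a_v$ and the sets $W_\gamma$ of the clauses that $v$ satisfies. For every other anchor, take its closed neighborhood. This is a cover, and it covers every $W_\gamma$ and every proper subset of $Q$.

No member contains $W_\gamma\cup W_{\gamma'}$ for a clashing pair. If the member for $a_v$ did, then $v$ would be the unique shared variable and would satisfy both clauses. So the cover is closed.

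Conversely, in a closed cover within the budget, each member has exactly one anchor. So $P$ is covered and $Q$ is not. Therefore every $W_\gamma$ is covered, necessarily by the member for some $a_v$ with $v$ in $\gamma$. Set that $v$ to satisfy $\gamma$. Conflicting settings would put the sets of two clashing clauses in one member, forcing $Q$ to be covered. ∎

### 6.2 Demands

The remaining reductions need the optimum to be much larger than $m$. The next gadget, a relative of the necklace in [16], forces this by the pigeonhole principle.

**Lemma 18 (Forcing demands).** Take a graph $\Gamma$ with rules, a list of cliques of size $s\ge2$ called *demands*, and integers $1\le h\le L$. Add $h$ new components, each a clique on $s\lceil(L+h)/h\rceil$ vertices. Add one rule from each $s$-subset of a new component to each demand.

The result has a closed cover of size at most $L+h$ if and only if $\Gamma$ has a closed cover of size at most $L$ that covers all demands. The new components have $O(sL/h)$ vertices each and $O(s^2L^2/h)$ edges in total.

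*Proof.* Given such a cover of $\Gamma$, add the $h$ new cliques.

Conversely, there are at least $s(L+h)$ new vertices, so some member contains $s$ of them. Closedness then forces every demand to be covered. At least $h$ members lie in the new components, and the others form the required cover of $\Gamma$. ∎

### 6.3 Rows and columns

Let $1\le h\le r$ and $q\ge1$, and take a formula of size at most $rq$. Repeat literals so that each clause has exactly three. Give the variables distinct addresses $(\rho,j)$ in a grid with $r$ rows and $q$ columns. Separately, do the same for the clauses.

Both reductions below use *column vertices*. These are $\mathsf v_j^+$ and $\mathsf v_j^-$ for every column $j$, and $\mathsf c_j$ for every column holding a clause. They are pairwise adjacent, except that $\mathsf v_j^+$ is not adjacent to $\mathsf v_j^-$.

An assignment determines four cliques of column vertices for each row $\rho$:

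- $A_{\rho0}$ contains $\mathsf v_j^+$ for each true variable at $(\rho,j)$, and $\mathsf v_j^-$ for each false one.
- For $g\in\{1,2,3\}$, $A_{\rho g}$ contains $\mathsf c_j$ when there is a clause at $(\rho,j)$ whose $g$-th literal is true.

**Lemma 19 (Rows named by pairs).** The formula reduces in polynomial time to a filter on which FM and MZCC have the same optimum, with
$$\beta=O(q+r/h),\qquad m=O(h),\qquad z=O(rq+r^2/h).$$

*Proof.* For each row $\rho$ and $g\in\{0,1,2,3\}$, create adjacent vertices $u_{\rho g}$ and $u'_{\rho g}$. Create a vertex $e_\rho$ adjacent to $u_{\rho g}$ and $u'_{\rho g}$ for $g=1,2,3$. Split each of the three families $u$, $u'$ and $e$ into $h$ parts of size $O(r/h)$, and make each part a clique. Join all these vertices to all column vertices.

Demand every $\{u_{\rho g},u'_{\rho g}\}$. For each clause at $(\rho,j)$, demand $\{e_\rho,\mathsf c_j\}$. If its $g$-th literal has sign $\sigma$ and its variable is at $(\rho',j')$, add a rule
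$$\{u_{\rho g},\mathsf c_j\}\to\{u_{\rho'0},\mathsf v_{j'}^{\sigma}\}.$$
Apply Lemma 18 with $s=2$ and $L=4r$.

A clique meets at most one part of each family, which bounds $\beta$. The parts, the new components and three cliques of column vertices form a cover, which bounds $m$. Before Lemma 18 is applied there are $O(rq)$ demands and rules, which bounds $z$.

*From a cover to an assignment.* Suppose a closed cover with at most $L$ members covers all demands. A member $K_{\rho g}$ containing $\{u_{\rho g},u'_{\rho g}\}$ contains no other vertex of the family $u$. So these $L$ members are distinct, and there are no others. Make the variable at $(\rho,j)$ true exactly when $\mathsf v_j^+\in K_{\rho0}$.

The demand of a clause at $(\rho,j)$ must lie in $K_{\rho g}$ for some $g\ge1$. The corresponding rule then puts $\mathsf v_{j'}^\sigma$ in $K_{\rho'0}$. Since $\mathsf v_{j'}^+$ and $\mathsf v_{j'}^-$ are non-adjacent, the $g$-th literal is true.

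*From an assignment to a cover.* Given a satisfying assignment, let $K_{\rho g}=\{u_{\rho g},u'_{\rho g}\}\cup A_{\rho g}$, adding $e_\rho$ when $g\ge1$. Also add every $\mathsf v_j^+$ when $g=1$, and every $\mathsf v_j^-$ when $g=2$. These cliques cover all vertices and all demands. The domain of a rule is covered only if its literal is true, and then its image is covered too. ∎

In that reduction, each cell of the grid uses zipper pairs of its own. For FM we can name rows by sets, which lets all cells of a column share $O(\log r)$ pairs.

**Lemma 20 (Rows named by words).** Put $s=\lfloor\log r\rfloor+2$. The formula reduces, in time $2^{O(\log^2(2rq))}$, to an FM instance with
$$\beta=O(q+s^2r/h),\qquad m=O(h),\qquad z=O(sq+s^4r^2/h).$$

*Proof.* Add empty rows so that the rows are exactly the binary words of length $s-1$. There are at most $2r$ of them. Let $\mathcal W$ consist of:

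- the words $\rho g$, for each row $\rho$ and $g\in\{0,1,2,3\}$;
- the *slack words*, obtained from a word $\rho0$ by replacing one letter with $+$ or $-$.

Put $L=|\mathcal W|$, so that $r\le L=O(rs)$.

Create a *code vertex* $(i,\lambda)$ for each letter $\lambda$ that occurs at position $i$ of a word in $\mathcal W$. There are at most $6s$ code vertices. Two are adjacent exactly when their positions differ. Join every code vertex to every column vertex, except that no $\mathsf c_j$ is adjacent to $(s,0)$, $(s,+)$ or $(s,-)$. For a word $\alpha$, let $[\alpha]$ be the set of all $(i,\alpha_i)$.

Demand $[\alpha]$ for each $\alpha\in\mathcal W$. For each clause at $(\rho,j)$, demand $[\rho]\cup\{\mathsf c_j\}$. If its $g$-th literal has sign $\sigma$ and its variable is at $(\rho',j')$, add the rule
$$[\rho g]\cup\{\mathsf c_j\}\to[\rho'0]\cup\{\mathsf v_{j'}^{\sigma}\} \tag{2}$$
that preserves the positions of code vertices. All demands have size $s$. Apply Lemma 18.

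*Parameters.* Before Lemma 18 is applied, nine cliques cover the graph: one per letter, and three for the column vertices. Its cliques have size $O(s+q)$. Every pair inside a demand, or inside a side of (2), contains a code vertex. So there are $O(s(s+q))$ such pairs. Lemma 18 contributes the remaining terms. Listing the $s$-subsets of its new components accounts for the running time.

*From a cover to an assignment.* Suppose a closed cover with at most $L$ members covers all demands. A member $K_\alpha$ containing $[\alpha]$, for $\alpha\in\mathcal W$, has no other code vertex. So the $K_\alpha$ are distinct, and there are no other members. Make the variable at $(\rho,j)$ true exactly when $\mathsf v_j^+\in K_{\rho0}$.

The demand of a clause at $(\rho,j)$ lies in some $K_\alpha$. The word $\alpha$ begins with $\rho$, and adjacency to $\mathsf c_j$ forces its last letter to be some $g\in\{1,2,3\}$. Rule (2) then puts $\mathsf v_{j'}^\sigma$ in $K_{\rho'0}$. So the $g$-th literal is true.

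*From an assignment to a cover.* Given a satisfying assignment, let $K_{\rho g}=[\rho g]\cup A_{\rho g}$. For a slack word $\alpha$ containing the sign $\sigma$, let
$$K_\alpha=[\alpha]\cup\{\mathsf v_1^\sigma,\dots,\mathsf v_q^\sigma\}.$$
These $L$ cliques cover all vertices and all demands. To check closedness, consider the image of a member $K$ under rule (2).

- If $\mathsf c_j\notin K$, the image lies in $[\rho'0]\subseteq K_{\rho'0}$.
- If $K$ omits the vertex of $[\rho g]$ at position $i$, the image has no code vertex at position $i$. It lies in $K_\alpha$, where $\alpha$ is $\rho'0$ with its $i$-th letter replaced by $\sigma$.
- Otherwise $K=K_{\rho g}$ and $\mathsf c_j\in A_{\rho g}$. The literal is then true, and the image lies in $K_{\rho'0}$. ∎

## 7 Main results: FPT algorithms and matching lower bounds

Define
$$E_{\rm MZCC}(\beta,m,z)=\beta m+\min\{z,\beta^2m\},$$
$$E_{\rm FM}(\beta,m,z)=\beta m+\min\{\beta,z\}\cdot\min\{\sqrt{mz},\beta m\}.$$

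**Theorem 21 (Running time).** Let $\kappa=\min\{\beta m,\;m+\sqrt{2mz}\}$.

1. FM and MZCC can be solved in time $O^*((m+1)^{\beta\kappa})$, and also in time $O^*(3^{\beta m}4^{z\kappa})$.
2. MZCC can be solved in time $O^*((m+1)^{\beta(m+\delta)})$, and also in time $O^*(2^{O(\beta m+z)})$.
3. Each problem can be solved in time $O^*(2^{O(E\log(m+1))})$, where $E$ is its exponent defined above.

*Proof.* Part 1 and the first bound of part 2 combine Lemmas 9 and 11, using Lemma 2 for FM. For the second bound of part 2, use Property 13 and apply Lemma 14 to a single bag, for which $p\le n+z$.

For part 3, interleave these algorithms and stop when one finishes. None of them needs to know $\beta$ or $m$. For MZCC, use the last bound when $z\le\beta^2m$. Otherwise use the first, with $\beta\kappa\le\beta^2m$. For FM, the better bound of part 1 has exponent
$$O\big((\beta m+\min\{\beta,z\}\,\kappa)\log(m+1)\big).$$
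The claim follows since $\kappa\le m+\sqrt2\min\{\sqrt{mz},\beta m\}$. ∎

Since $\delta\le d$, part 2 improves the parameter dependence in (1) by a factor of at least $(2+\ell)^\omega(m+d)^{d(m+d)}$ whenever $d\ge1$. When $d=0$, the proof of Lemma 9 reduces MZCC to ordinary clique covering.

**Theorem 22 (Optimality).** Assume SH. Fix rationals $a,b,c>0$ and $0<\varepsilon<1$. Take either problem, with alphabets unrestricted, and let $E$ be its exponent. No deterministic algorithm, given $t$ and an instance with
$$\beta\le t^a,\qquad m\le t^b,\qquad z\le t^c,$$
solves it in time $O^*\big(2^{E(t^a,t^b,t^c)^{1-\varepsilon}}\big)$.

*Proof.* Write $E(t^a,t^b,t^c)=\Theta(t^e)$, so that $e\ge a+b$. Given a formula of size $N$, put $\theta=N^{1/e}$ and $h=\lceil\theta^b\rceil$. We construct an equivalent instance in which $\beta$, $m$ and $z$ are at most $\theta^a$, $\theta^b$ and $\theta^c$, up to factors polylogarithmic in $N$.

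*Either problem, with $e=a+b$.* Use Lemma 16.

*MZCC, with $e>a+b$.* Here $e=\min\{c,2a+b\}$. Use Lemma 19 with $q=\lceil\theta^a\rceil$ and $r=\lceil\theta^{e-a}\rceil$. Then $h\le r$ and $rq\ge N$. Also $r/h=O(\theta^a)$ and $rq+r^2/h=O(\theta^e)=O(\theta^c)$.

*FM, with $e>a+b$.* Here $e=\min\{a,c\}+e'$, where $e'=\min\{(b+c)/2,\;a+b\}$. It follows that $e'>b$. Use Lemma 20 with $q=\lceil\theta^{\min\{a,c\}}\rceil$ and $r=\lceil\theta^{e'}\rceil$. Then $h\le r$ and $rq\ge N$. Also $r/h=O(\theta^a)$ and $r^2/h=O(\theta^c)$.

In each case the instance meets the stated bounds for some $t=\theta(\log N)^{O(1)}$. Its length and construction time are $2^{O(\log^2N)}$. The supposed algorithm would therefore decide the formula in time $2^{N^{1-\varepsilon}(\log N)^{O(1)}}$, contradicting SH. ∎

Under SH, then, any substantial further gain has to come from different parameters. The width provides one.

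**Theorem 23 (One parameter).** FM and MZCC are FPT in $w$. More precisely, MZCC can be solved in time
$$O^*\big(2^{O(w+\min\{w^2,\;z\})}\big),$$
and FM in time
$$O^*\big(2^{O(w+\min\{4^w,\;2^x,\;z2^{\sqrt{2z}}\})}\big).$$

*Proof.* Compute the core and $H$. Korhonen's algorithm [5] finds a tree decomposition of $H$ of width at most $2w+1$ in time $O^*(2^{O(w)})$. For FM, list $\widehat{\mathcal Z}$ by trying every subset of every bag with every observation. By Property 13 and Lemma 14, it remains to count the items in a bag.

A bag has at most $2w+2$ singletons. For MZCC it has at most $\min\{\binom{2w+2}{2},z\}$ other items.

For FM, each other item is a subset of the bag, a subset of $X$, and a clique in the graph of zipper pairs. The first two facts give the bounds $4^{w+1}$ and $2^x$. For the third, every nonempty subgraph of a graph with $z$ edges has a vertex of degree at most $\sqrt{2z}$. Removing such vertices one at a time shows that there are at most $2z\cdot2^{\sqrt{2z}}$ nonempty cliques. ∎

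**Corollary 24.** MZCC can be solved in time $O^*(2^{O(\operatorname{tw}(G)+z)})$, and FM in time $O^*(2^{O(\operatorname{tw}(G))+2^{O(\sqrt z)}})$. If $G$ is chordal, both can be solved in time $O^*(2^{O(2^x)})$, and so both are FPT in $z$ alone.

*Proof.* Insert the bounds on $w$ from Property 13 and Lemma 15 into Theorem 23, and use $x\le2z$ and $z\le2^x$. ∎

**Theorem 25 (The second exponential is necessary).** Assume SH. With alphabets unrestricted, FM has no deterministic algorithm with any of the running times
$$O^*\big(2^{2^{o(w)}}\big),\qquad O^*\big(2^{2^{o(x)}}\big),\qquad O^*\big(2^{O(w)+2^{o(\sqrt z)}}\big).$$
This holds even when the compatibility graph is split, and hence chordal.

*Proof.* Applied to the instances of Lemma 17, any such algorithm would decide 3-SAT in time $2^{N^{o(1)}}$. ∎

## 8 Conclusion and outlook

Assuming SH, the cost of filter reduction in terms of $\beta$, $m$ and $z$ is now known up to an arbitrarily small power in the exponent. The answer differs from that for the pairwise covering problem. A small number of zipper pairs can support exponentially many constraints on larger sets, and Lemmas 17 and 20 show that these constraints can encode a hard formula. On the other hand, large filters with many constraints can be reduced in polynomial time when their core has bounded width.

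Several questions remain. Our lower bounds do not decide whether the factor $\log(m+1)$ is needed. They also use growing observation alphabets, of quasi-polynomial size in Lemma 20, so robots with only a few distinct sensor readings may admit faster reduction. Finally, our bound in terms of $\delta$ holds only for MZCC. A sound notion of repair for constraints on sets might give a counterpart for FM.
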